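# Stochastic Dual Descent from Data-Dependent Initial Conditions: Tight Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic dual subgradient descent (SDSD) with constant step size $\epsilon$ and subgradient bound $G$ forgets any fixed initial condition: for i.i.d. states, its time-averaged dual gap is almost surely at most $\epsilon G^2/2$ in the limit. This paper determines what remains of this guarantee when the initial condition may depend on the data. For each $\epsilon$ and each sufficiently large number of constraints $K$, a resource allocation problem satisfying the assumptions of Bedi and Rajawat is constructed. Every sample path of this problem admits a starting point from which all iterates have gap $\Omega(\sqrt K\epsilon G^2)$. A matching upper bound is proved for i.i.d. convex $G$-Lipschitz sample functions on a domain of diameter $R$. Over this class, the largest expected time-averaged gap after $T$ iterations, from the worst starting point, is of order
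$$\min\Big\{GR,\ \frac{R^2}{\epsilon T}+\sqrt K\,\epsilon G^2+\frac{KGR}{T}\Big\}.$$
As an application, the worst-case time-averaged gap of two passes over a recorded trace, from a fixed starting point, is determined up to constants in every dimension.

**Index Terms:** Stochastic subgradient, constant step size, resource allocation, lower bounds, data reuse.

## I. Introduction

Dual descent is a standard way to allocate network resources when the statistics of channels and demands are unknown. The controller keeps a price for each of $K$ long-term constraints, takes the most profitable action in each slot, and adjusts the prices according to the observed slack [2]. A constant step size is popular because the algorithm is then expected to recover from whatever prices its past has left behind.

Bedi and Rajawat [1] quantified this recovery on individual sample paths. They bound the time-averaged dual gap by a transient of order $1/(\epsilon T)$, a floor $\epsilon G^2/2$ that is free of $K$, and a random term that vanishes almost surely. Their estimate of the random term uses averages of the noise and does not involve the initial condition. This suggests a stronger statement: on almost every sample path, *all* initial conditions are forgotten at once. The stronger statement is the one needed when the initial prices were computed from the data.

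The first contribution of this paper is an example that disproves the stronger statement. Under all four assumptions of [1], the floor can be of order $\sqrt K\epsilon G^2$, and no iterate ever goes below it. The same floor appears from a fixed starting point when a trace is replayed, however long the trace is.

The second contribution is a matching upper bound for convex sample functions, with no logarithmic loss. It shows that the $T^{-1/2}$ rate of the tuned method becomes $\min\{1,K^{1/4}T^{-1/2}+K/T\}$ when uniformity in the initial condition is required.

As in [1, Theorem 1], the gap is measured by the dual objective at the iterates. No lower bound is claimed for the objective at the averaged iterate, or for the primal objective. The examples depend on $\epsilon$ and use exact arithmetic.

Sec. II formulates the problem, and Sec. III recalls the algorithm. Sec. IV contains the two main theorems, Sec. V applies them to data reuse, and Sec. VI concludes.

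Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, vector inequalities are entrywise, $[m]=\{1,\dots,m\}$, and logarithms are natural. The symbol $\asymp$ means equality up to absolute constant factors. Mutual information and differential entropy are denoted by $I$ and $H$.

### A. Related work

The $O(\epsilon)$ floor for constant step sizes is classical [2], [3]. The closest results on its failure come from learning theory.

Feldman [4] used codes to build convex losses that vanish on a sample but have large expectation. Carmon, Livni and Yehudayoff [5] showed that the worst empirical minimizer of $N$ samples has gap of order $K/N+N^{-1/2}$, up to logarithms. Bassily et al. [6] showed that nonsmooth subgradient trajectories can separate by $\epsilon G\sqrt T$, and by no more in order.

Vansover-Hager, Koren and Livni [7] proved a lower bound of order $\min\{1,\epsilon\sqrt T+1/(\epsilon T)\}$ for the multi-pass method. Their result also covers averaged iterates, but it needs dimension proportional to $N$, since the iterates are steered to a point that the whole sample fails to penalize. Here $K$ is fixed while the sample is arbitrarily long. The iterates must keep moving, and avoid only the samples about to arrive.

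Dimension dependence is also known for the last iterate of the deterministic method [8]. That effect is absent from time averages.

Several tools are borrowed. The test functions below adapt those of [4], and storing samples inside an iterate is an idea used in [7], [9]. The upper bound uses the Bregman decomposition of [5] and the entropic Kneser–Poulsen theorem of Aishwarya and Li [10]. Decoupling through mutual information [11], applied to iterates with artificial Gaussian noise [12], is also a known technique.

## II. Problem Formulation

### A. Motivation: Reusing a Channel Trace

Suppose an operator records $N$ channel states and trains its prices by running SDSD over the record. If the prices have not settled, the record is played again. The second pass is an ordinary run on i.i.d. states, except that its starting point is a function of those same states. A guarantee proved separately for each starting point says nothing about this pass, whereas a uniform guarantee covers it.

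### B. Stochastic Resource Allocation

Let $\varphi_0,\varphi_1,\dots$ be i.i.d. copies of a network state $\varphi$. An action $p\in\Pi$ earns a reward $w(\varphi,p)$ and produces a slack vector $s(\varphi,p)\in\mathbb R^K$. The problem is
$$\max_{p_\varphi\in\Pi}\ \mathbb E\,w(\varphi,p_\varphi)\quad\text{s.t.}\quad \mathbb E\,s(\varphi,p_\varphi)\ge0. \tag{1}$$
This is the utility-minus-penalty format used in [1, Sec. V]. The auxiliary variable of [1] is absorbed into the action, which leaves the dual unchanged. Define
$$g_\varphi(\lambda)=\max_{p\in\Pi}\{w(\varphi,p)+\langle\lambda,s(\varphi,p)\rangle\},\qquad g(\lambda)=\mathbb E\,g_\varphi(\lambda). \tag{2}$$
Let $f_\varphi(\lambda)$ be the slack of a maximizer in (2), chosen by a fixed rule. It is a subgradient of the convex function $g_\varphi$.

## III. Solution via Dual Descent

### A. Basic assumptions

The assumptions of [1] are the following.

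- **A1.** The state has a non-atomic distribution.
- **A2.** Some policy has strictly positive expected slack.
- **A3.** $\|s(\varphi,p)\|\le G$ for all $\varphi$ and $p$.
- **A4.** The error $e_\varphi(\lambda)=f_\varphi(\lambda)-\mathbb Ef_\varphi(\lambda)$ is continuously differentiable, with $\|\nabla e_\varphi\|\le G_e<\infty$.

The examples of Theorem 1 satisfy all four. The upper bound needs only (A3).

### B. The algorithm and its runs

The SDSD iteration is
$$\lambda_{t+1}=\mathcal P_\Lambda(\lambda_t-\epsilon f_t),\qquad f_t\in\partial g_{\varphi_t}(\lambda_t), \tag{3}$$
where $\mathcal P_\Lambda$ is the projection onto $\Lambda=[0,\lambda_{\max}]^K$.

More generally, a *convex instance* with parameters $(K,G,R)$ consists of a compact convex set $\Lambda\subset\mathbb R^K$ of diameter at most $R$, and convex $G$-Lipschitz functions $g_\varphi$ on $\mathbb R^K$ that are integrable in $\varphi$. In this generality, (3) is called stochastic subgradient descent (SSD). Let $\lambda^\star$ minimize $g$ on $\Lambda$, and put $\mathsf D=g(\lambda^\star)$.

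A *run* is any sequence satisfying (3) with $\lambda_0\in\Lambda$. Define
$$\Delta_T=\frac1T\sum_{t=0}^{T-1}g(\lambda_t)-\mathsf D,\qquad \Delta_T^*=\max_{\text{runs}}\Delta_T, \tag{4}$$
where the maximum is taken for the given $\varphi_0,\dots,\varphi_{T-1}$. The runs of length $T$, with their subgradients, form a compact set depending measurably on the states. The measurable maximum theorem therefore provides a measurable maximizing run.

### C. Known results

Expanding $\|\lambda_{t+1}-\lambda^\star\|^2$ and telescoping shows that every run satisfies
$$\frac1T\sum_{t=0}^{T-1}\big[g_{\varphi_t}(\lambda_t)-g_{\varphi_t}(\lambda^\star)\big]\le\beta_T:=\frac{R^2}{2\epsilon T}+\frac{\epsilon G^2}{2}. \tag{5}$$
Suppose $\lambda_0$ is deterministic and subgradients are chosen by a fixed measurable rule. Then $\Delta_T$ differs from the left side of (5) by an average of bounded martingale differences. Consequently,
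$$\mathbb E\Delta_T\le\beta_T,\qquad \limsup_{T\to\infty}\Delta_T\le\epsilon G^2/2\quad\text{a.s.} \tag{6}$$
The question is what replaces (6) for $\Delta_T^*$.

## IV. Convergence Rate Results

### A. Lower bound for the SDSD algorithm

**Theorem 1.** *Let $K\ge3075$, $\epsilon,G>0$, and $\lambda_{\max}\ge\epsilon G$. Consider the inequality*
$$g(\lambda_t)-\mathsf D\ge10^{-5}\sqrt K\,\epsilon G^2. \tag{7}$$

*(a) There is a problem (1) such that, for every state sequence, some $\lambda_0\in\Lambda$ yields (7) for all $t\ge0$.*

*(b) For each $N\ge1$, there are a problem (1) and a deterministic $\lambda_0\in\Lambda$ such that every $N$-periodic state sequence yields (7) for all $t\ge N+K/500$.*

*Both problems satisfy (A1)–(A4) with $G_e\le1500/(\epsilon\sqrt K)$. The subgradient is unique at every point of these runs.*

The constants have not been optimized, and (7) exceeds the classical floor only for very large $K$. To see the scaling, take $G=1$, $K=\lceil\epsilon^{-2}\rceil$ and $\lambda_{\max}=\epsilon$. As $\epsilon\to0$, the quantities $G$, $G_e$ and $R$ stay bounded, but the gap stays above $10^{-5}$.

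Theorem 1 also limits the method of [1]. For fixed $\epsilon$, Appendix B of [1] bounds the random term by noise averages that do not involve $\lambda_0$. In the example below, $e_\varphi$ is one of finitely many smooth functions, so these averages vanish almost surely, uniformly on $\Lambda$. That argument would thus prove the second part of (6) for all initial conditions at once, and cannot be valid as written. For each fixed $\lambda_0$, its almost sure conclusion remains true by Azuma's inequality.

The construction stores a forecast of the states in the digits of one price. The forecast is used to keep rewriting the other prices, so that they have large expected cost but zero cost for the next state.

Work first with $\epsilon=1$ and $G=7$. Put $n=\lfloor K/1025\rfloor\ge3$ and $m=6n$. The state $\varphi$ is uniform on $(0,m]$, and only its *symbol* $i=\lceil\varphi\rceil$ matters. Split $\lambda$ into three parts:

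- a *clock* $y=(y_0,\dots,y_{n-1})\in\mathbb R^n$;
- a *memory* $x$, made of *cells* $x_0,\dots,x_{n-1}\in\mathbb R^{1024}$;
- $K-1025n$ unused coordinates.

Clock and cell indices are taken modulo $n$. A *code* assigns a word $c_j(A)\in\{0,1/32\}^{1024}$ to each cell $j$ and each set $A\subseteq[m]$. For $0\le j<n$, the *pattern* $X(j,A,B)$ is the memory vector whose cell $k$ equals $c_k(A)$ for $k<j$, zero for $k=j$, and $c_k(B)$ for $k>j$.

The following intermediate lemma is proved in Appendix A.

**Lemma 1.** *There are a code and smooth convex functions $h_1,\dots,h_m\ge0$ of the memory, with $\nabla h_i\ge0$, $\|\nabla h_i\|\le1$ and $\|\nabla^2h_i\|\le40/\sqrt n$, such that:*

*(i) if $i\in A\cap B$ and $x\le X(j,A,B)$, then $h_i(x)=0$ and $\nabla h_i(x)=0$;*

*(ii) if $i\notin A\cup B$, then $h_i(X(j,A,B))\ge\sqrt n/16$;*

*(iii) the conjugate $h_i^*$ has domain $\mathcal Z=\{z\ge0:\|z\|\le1\}$ and is bounded there.*

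*Proof of Theorem 1.* The proof has five steps.

*Step 1: Forecasts.* A forecast is a sequence $\omega\in[m]^{\mathbb Z}$, where $\omega_k$ is the symbol expected $k$ slots from now. We need a compact set $\Omega$ of forecasts, a continuous injection $\kappa:\Omega\to[1,2]$, a continuous map $\kappa^+:\Omega\to[1,2]$, numbers $\eta_i\in[0,n^{-1/2}]$, and an update $U:\Omega\times[m]\to\Omega$ satisfying
$$\kappa(U(\omega,i))=\kappa^+(\omega)-\eta_i. \tag{8}$$

For (a), take $\Omega=[m]^{\mathbb Z}$. It is homeomorphic to the Cantor set, so a continuous injection $\kappa$ exists. Let $U(\omega,i)$ be the left shift of $\omega$, let $\kappa^+(\omega)$ be the value of $\kappa$ at that shift, and let $\eta_i=0$.

For (b), let $\Omega$ consist of the $N$-periodic sequences. Let $U(\omega,i)$ be the periodic sequence whose entries $0,\dots,N-1$ are $\omega_1,\dots,\omega_{N-1},i$. Then (8) holds with
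$$\kappa(\omega)=2-\frac1{\sqrt n}\sum_{k=0}^{N-1}\frac{\omega_k}{(m+1)^{k+1}},\quad \kappa^+(\omega)=2-\frac1{\sqrt n}\sum_{k=1}^{N-1}\frac{\omega_k}{(m+1)^{k}},\quad \eta_i=\frac{i}{\sqrt n\,(m+1)^N}.$$

*Step 2: The problem.* For $0\le j<n$ and $\omega\in\Omega$, put $A(j,\omega)=\{\omega_k:-j\le k<2n-j\}$. The *control* $(j,\omega)$ has reward $-\kappa(\omega)^2$. Its slack vanishes except in the following coordinates.

| Coordinates | $y_j$ | $y_{j+1}$ | cell $j$ | cell $j+1$ |
|---|---|---|---|---|
| Slack | $2\kappa(\omega)$ | $-\kappa^+(\omega)$ | $-c_j(A(j,\omega))$ | $\mathbf 1/32$ |

An additional *idle* control has reward zero and slack $\mathbf 1/K\in\mathbb R^K$. Let $r(\lambda)$ be the maximum, over controls, of the reward plus $\langle\lambda,\text{slack}\rangle$.

An action is a control together with a vector $z\in\mathcal Z$. Under symbol $i$, its reward is that of the control minus $h_i^*(z)$. Its slack is that of the control, plus $\eta_i$ on every clock coordinate, plus $z$ on the memory. Hence
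$$g_\varphi(\lambda)=r(\lambda)+\eta_i\sum_jy_j+h_i(x). \tag{9}$$

Assumption (A1) is clear, and the idle control gives (A2). Every slack has norm at most $\sqrt{22}+\sqrt2<7$, which gives (A3).

For (A4), break ties between controls by any rule depending only on $\lambda$. The contribution of $r$ then cancels from $e_\varphi$, and $\nabla e_\varphi$ is $\nabla^2h_i-\frac1m\sum_k\nabla^2h_k$ padded with zeros. Both terms are positive semidefinite with norm at most $40/\sqrt n$, so (A4) holds with $G_e=40/\sqrt n$.

All three terms of (9) are nonnegative on $\Lambda$ and vanish at the origin. Therefore
$$\mathsf D=0,\qquad g(\lambda)\ge\frac1m\sum_{i=1}^mh_i(x)\quad\text{on }\Lambda. \tag{10}$$

*Step 3: One iteration.* Say that $\lambda$ is in *configuration* $(j,\omega)$ if the following hold:

- $y_j=\kappa(\omega)$, and all other clock coordinates and all unused coordinates are zero;
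- cell $j$ is zero, and all memory entries lie in $[0,1/32]$.

At such a point, the control $(j,\omega')$ has value
$$\kappa(\omega)^2-\big(\kappa(\omega')-\kappa(\omega)\big)^2+\langle\mathbf 1,x_{j+1}\rangle/32.$$
This is maximized only at $\omega'=\omega$, where it is at least $1$. A control $(k,\omega')$ with $k\ne j$ has value at most $-1+\langle\mathbf 1,x_{k+1}\rangle/32\le0$. The idle control has value at most $(2+32n)/K<1$.

Thus $(j,\omega)$ is the unique best control. The set of controls is compact, and their rewards and slacks are continuous. By Danskin's theorem, $r$ is differentiable at $\lambda$, and so is $g_\varphi$.

Now apply (3) under symbol $i$. The coordinate $y_{j+1}$ becomes $\kappa^+(\omega)-\eta_i$, and all other clock coordinates are projected to zero. The memory becomes
$$[x'-\nabla h_i(x)]_+, \tag{11}$$
where $x'$ is obtained from $x$ by writing $c_j(A(j,\omega))$ into cell $j$ and clearing cell $j+1$. No coordinate exceeds $2$, so the upper truncation is inactive. By (8), the new point is in configuration $(j+1,U(\omega,i))$.

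*Step 4: The trajectory.* Let $i_t$ be the symbol in slot $t$. Extend this sequence to negative times, arbitrarily in (a) and periodically in (b). Define
$$A_l=\{i_t:ln\le t<(l+2)n\},\qquad X_t=X(j,A_l,A_{l-1})\quad\text{for }t=ln+j,\ 0\le j<n.$$
The forecast at time $t$ is *correct* if $\omega_k=i_{t+k}$ for all $k$. In that case $A(j,\omega)=A_l$, and the write-and-clear operation turns $X_t$ into $X_{t+1}$. This includes the case $j=n-1$.

Since $i_t\in A_l\cap A_{l-1}$ and $|A_l\cup A_{l-1}|\le m/2$, Lemma 1 gives
$$\nabla h_{i_t}(x)=0\ \text{ whenever }x\le X_t,\qquad \frac1m\sum_ih_i(X_t)\ge\frac{\sqrt n}{32}. \tag{12}$$

For (a), start with clock index zero, the correct forecast, and memory $X_0$. By (11) and (12), the memory equals $X_t$ at every time $t$.

For (b), start with clock index zero, the all-ones forecast, and zero memory. The forecast is correct from time $N$ onward. At any time, one cell is blank, and every other cell was written during the preceding $n-1$ slots and has not been cleared since. Because $\nabla h_i\ge0$, the memory is at most $X_t$ for $t\ge N+n$. The gradient in (11) then vanishes by (12). Hence the memory equals $X_t$ for $t\ge N+2n$, and $2n\le K/500$.

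In both cases, (10) and (12) give a gap of at least $\sqrt n/32$.

*Step 5: Rescaling.* Multiply all slacks by $G/7$ and all rewards by $\epsilon G^2/49$. The runs with step size $\epsilon$ are the preceding runs multiplied by $\epsilon G/7$. The gap becomes at least $\sqrt n\,\epsilon G^2/1568$, and $G_e$ becomes $40/(\epsilon\sqrt n)$. The theorem follows from $\sqrt n\ge\sqrt K/37$. ∎

### B. Upper bound for the SSD algorithm

**Theorem 2.** *For every convex instance with parameters $(K,G,R)$ and i.i.d. states, and for all $\epsilon>0$ and $T\ge1$,*
$$\mathbb E\Delta_T^*\le24\frac{R^2}{\epsilon T}+156\sqrt K\,\epsilon G^2+15\frac{KGR}{T}. \tag{13}$$
*Moreover, for each $\epsilon>0$, $\limsup_{T\to\infty}\Delta_T^*\le156\sqrt K\,\epsilon G^2$ almost surely.*

The initial condition may contain unlimited information about future states, as it does in Theorem 1. To affect a Lipschitz objective, however, this information must move from the fine digits of the iterate to the coarse ones. The next lemma bounds the rate at which a subgradient step can move it.

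**Lemma 2.** *Choose a run as any measurable function of $\varphi_0,\dots,\varphi_{T-1}$, and let $\sigma^2=\mathbb E\|\lambda_0-\mathbb E\lambda_0\|^2\le R^2$. Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and let $Z$ be standard Gaussian, independent of each other and of the states. Write $(\lambda,\varphi)=(\lambda_\tau,\varphi_\tau)$. Then, for all $\gamma>0$,*
$$I(\varphi;\sqrt\gamma\,\lambda+Z)\le\frac{\gamma\epsilon^2G^2}{2}+\frac K{2T}\log\Big(1+\frac{\gamma\sigma^2}{K}\Big), \tag{14}$$
*and*
$$\mathbb E\big\|\mathbb E[\lambda\mid\varphi]-\mathbb E\lambda\big\|^2\le\epsilon^2G^2+\sigma^2/T. \tag{15}$$

*Proof.* For a bounded random vector $X\in\mathbb R^d$, put $J(X)=H(\sqrt\gamma X+Z)-H(Z)\ge0$, with $Z$ of matching dimension. Write $v=\mathbb E\|X-\mathbb EX\|^2$. Three known facts are used.

1. $J(X)\le\frac d2\log(1+\gamma v/d)\le\gamma v/2$, by the maximum entropy property of the Gaussian.
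2. $J(X)/\gamma\to v/2$ as $\gamma\to0$ [13].
3. $J(\Phi(X))\le J(X)$ for every $1$-Lipschitz map $\Phi:\mathbb R^d\to\mathbb R^d$ [10, Theorem 1.7].

Let $\mathcal F_t$ be generated by $\varphi_0,\dots,\varphi_{t-1}$, and condition on $\mathcal F_{t+1}$. The pair $(\lambda_t,\epsilon f_t)$ then lies in the graph of the fixed monotone operator $\epsilon\,\partial g_{\varphi_t}$. Any two points $(a,b)$ and $(a',b')$ of this graph satisfy
$$\|(a-b)-(a'-b')\|^2\le\|a-a'\|^2+\|b-b'\|^2.$$
The map $(a,b)\mapsto(\mathcal P_\Lambda(a-b),0)$ is therefore $1$-Lipschitz on the graph. By Kirszbraun's theorem, it has a $1$-Lipschitz extension to $\mathbb R^{2K}$. Fact 3, subadditivity of entropy, and Fact 1 give
$$J(\lambda_{t+1}\mid\mathcal F_{t+1})\le J\big((\lambda_t,\epsilon f_t)\mid\mathcal F_{t+1}\big)\le J(\lambda_t\mid\mathcal F_{t+1})+\gamma\epsilon^2G^2/2.$$

Put $Y_t=\sqrt\gamma\lambda_t+Z$. Since $\varphi_t$ is independent of $\mathcal F_t$,
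$$\begin{aligned}I(\varphi_t;Y_t)&\le I(\varphi_t;Y_t\mid\mathcal F_t)=J(\lambda_t\mid\mathcal F_t)-J(\lambda_t\mid\mathcal F_{t+1})\\&\le J(\lambda_t\mid\mathcal F_t)-J(\lambda_{t+1}\mid\mathcal F_{t+1})+\gamma\epsilon^2G^2/2.\end{aligned}$$
Since $\varphi_\tau$ is independent of $\tau$, we also have $I(\varphi_\tau;Y_\tau)\le\frac1T\sum_tI(\varphi_t;Y_t)$. Telescoping and applying Fact 1 to $\lambda_0$ proves (14).

The left side of (14) equals $J(\lambda)-J(\lambda\mid\varphi)$. Divide by $\gamma/2$ and let $\gamma\to0$. Fact 2, dominated convergence, and the law of total variance give (15). ∎

The proof of Theorem 2 splits each sample function into an affine part and a nonnegative part. The affine part is controlled by (15). The estimate for the nonnegative part uses (14) and is deferred to Appendix B.

*Proof of Theorem 2.* Take any measurably chosen run and use the notation of Lemma 2. By first-order optimality and the identity $\partial g=\mathbb E\,\partial g_\varphi$ [14], there is a measurable choice $\xi_\varphi\in\partial g_\varphi(\lambda^\star)$ with $\langle\mathbb E\xi_\varphi,\mu-\lambda^\star\rangle\ge0$ for all $\mu\in\Lambda$. Following [5], define
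$$V_\varphi(\mu)=g_\varphi(\mu)-g_\varphi(\lambda^\star)-\langle\xi_\varphi,\mu-\lambda^\star\rangle.$$
This function is nonnegative and $2G$-Lipschitz on $\mathbb R^K$, and at most $2GR$ on $\Lambda$.

Let $\varphi'$ be a copy of $\varphi$ independent of everything else, and put $\ell=\langle\mathbb E\xi_\varphi,\mathbb E\lambda-\lambda^\star\rangle\ge0$. Then
$$\mathbb E\Delta_T=\mathbb EV_{\varphi'}(\lambda)+\ell. \tag{16}$$
By Cauchy–Schwarz and (15),
$$\big|\mathbb E\langle\xi_\varphi,\lambda-\lambda^\star\rangle-\ell\big|\le\epsilon G^2+GR/\sqrt T\le3\beta_T.$$
Taking expectations in (5) therefore gives
$$\mathbb EV_\varphi(\lambda)+\ell\le4\beta_T. \tag{17}$$
Appendix B shows that
$$\mathbb EV_{\varphi'}(\lambda)\le6\,\mathbb EV_\varphi(\lambda)+132\sqrt K\epsilon G^2+15KGR/T+24\beta_T. \tag{18}$$
Combining (16)–(18) for a maximizing run proves (13).

For the almost sure statement, divide time into blocks of length $T_0$. The restriction of a run to a block is again a run. The maximal gaps of the blocks are i.i.d. and bounded by $GR$, so the strong law gives $\limsup_T\Delta_T^*\le\mathbb E\Delta_{T_0}^*$ almost surely. Letting $T_0\to\infty$ in (13) completes the proof. ∎

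## V. Application to Data Reuse

This section derives the worst-case rates for two forms of data reuse. An instance of smaller dimension is embedded in $\mathbb R^K$ by padding with zeros.

### A. Arbitrary Warm Starts

**Corollary 1.** *For all $K,T\ge1$ and $\epsilon,G,R>0$, the supremum over convex instances with parameters $(K,G,R)$ and i.i.d. states satisfies*
$$\sup\mathbb E\Delta_T^*\asymp\min\Big\{GR,\ \frac{R^2}{\epsilon T}+\sqrt K\epsilon G^2+\frac{KGR}{T}\Big\}. \tag{19}$$

At the usual step size $\epsilon=R/(G\sqrt T)$, the right side is of order $GR\min\{1,\sqrt{K/T}\}$. An order-optimal step size is smaller by a factor $K^{1/4}$, and gives
$$GR\min\Big\{1,\ \frac{K^{1/4}}{\sqrt T}+\frac KT\Big\}.$$

*Proof.* The upper bound follows from (13) and $\Delta_T^*\le GR$. For the lower bound, it suffices to attain each of the three terms, truncated at $GR$, up to a constant.

*First term.* Take $\Lambda=[0,R]$, $g_\varphi(\lambda)=\theta\lambda$ with $\theta=\min\{G,R/(2\epsilon T)\}$, and $\lambda_0=R$. The first $T$ iterates are at least $R/2$, so the gap is at least $\theta R/2$.

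*Second term.* Put $K'=\min\{K,\lfloor R^2/(\epsilon G)^2\rfloor\}$. If $K'\ge3075$, apply Theorem 1(a) in dimension $K'$ with $\lambda_{\max}=\epsilon G$. The box has diameter at most $R$, and $\sqrt{K'}\epsilon G^2\ge\frac12\min\{GR,\sqrt K\epsilon G^2\}$.

Otherwise, take $g_\varphi(\lambda)=G|\lambda|$ on $[-d,d]$, with $d=\frac12\min\{\epsilon G,R\}$ and $\lambda_0=d$. The iterates alternate between $\pm d$. Their gap $Gd$ is at least $\frac1{112}\min\{GR,\sqrt K\epsilon G^2\}$, because either $\sqrt K<56$ or $R<56\epsilon G$.

*Third term.* If $K<3075$, this term is at most a constant times the sum of the other two. Otherwise, we use the argument of [4].

Let $\Lambda=[0,1/32]^{1024n}$, which has diameter $\sqrt n$, and put $\pi=\min\{1,n/T\}$. Let $g_\varphi$ equal each $h_i$ with probability $\pi/m$, and zero with probability $1-\pi$. The set $A$ of indices observed in $T$ slots has expected size at most $n$. Thus $|A|\le m/2$ with probability at least $2/3$.

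By Lemma 1, the run from $X(0,A,A)$ never moves, and on this event its gap is at least $\pi\sqrt n/32$. Rescaling to $G$ and $R$ gives $\mathbb E\Delta_T^*\ge\pi GR/48$, and $\pi\asymp\min\{1,K/T\}$. ∎

### B. Two Passes over a Trace

The factor $\sqrt K$ does not require an adversary to choose the starting point.

**Corollary 2.** *Let an i.i.d. trace of length $N$ be processed twice in the same order, from a deterministic $\lambda_0$ and with a fixed measurable subgradient rule. For all $K,N\ge1$ and $\epsilon,G,R>0$, the supremum over such procedures and over convex instances with parameters $(K,G,R)$ satisfies*
$$\sup\mathbb E\Delta_{2N}\asymp\min\Big\{GR,\ \frac{R^2}{\epsilon N}+\sqrt{\min\{K,N\}}\,\epsilon G^2\Big\}. \tag{20}$$

After tuning $\epsilon$, the rate is $GR\min\{K,N\}^{1/4}/\sqrt N$, compared with $GR/\sqrt N$ for a single pass. For $K\ge N$, this agrees with the $N^{-1/4}$ rate that follows from [7]. The range $K\ll N$ lies outside the lower bound of [7].

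*Proof.* For the lower bound, repeat the first two parts of the preceding proof with $T=2N$, with $\min\{K,N\}$ in place of $K$, and with Theorem 1(b) in place of Theorem 1(a). All starting points are then deterministic. When Theorem 1(b) is used, $3075\le K'\le N$, so its bound holds during at least half of the second pass.

For the upper bound, the first pass has expected gap at most $\beta_N$ by (6). To treat the second pass, we first bound the variance of its starting point.

Consider first passes on two independent traces. The conditional means of their subgradients lie in $\partial g$, which is monotone. Their expected squared distance therefore grows by at most $4\epsilon^2G^2$ per slot. Hence
$$\sigma^2:=\mathbb E\|\lambda_N-\mathbb E\lambda_N\|^2\le2N\epsilon^2G^2.$$
The second pass is a measurably chosen run of length $N$ with this initial variance. By (16), (17), and (22) in Appendix B, its expected gap is at most $24\beta_N+372\sqrt K\epsilon G^2$.

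If $K>N$, compare the second pass instead with the run from the deterministic point $\mathbb E\lambda_N$ on the same trace. As in [6], monotonicity of $\partial g_{\varphi_t}$ shows that their squared distance grows by at most $4\epsilon^2G^2$ per slot. By (6) and the Lipschitz property, the expected gap is at most $\beta_N+\sqrt{6N}\,\epsilon G^2$. ∎

## VI. Conclusions

Constant step-size dual descent forgets each fixed initial condition, but its dimension-free guarantee does not hold for all initial conditions at once, even under (A1)–(A4). For convex sample functions, uniformity multiplies the worst-case floor of the time-averaged dual gap by a factor of order $\sqrt K$. The same factor arises when a trace of length at least $K$ is processed twice. The worst cases here range over instances that may depend on $\epsilon$. The sharp dependence on a prescribed smoothness constant $G_e\ll1/(\epsilon\sqrt K)$ is not determined.

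## Appendix A: Proof of Lemma 1

Choose all entries of all words independently and uniformly from $\{0,1/32\}$. Fix patterns $X=X(j,A,B)$ and $X'=X(j',A',B')$ such that neither $A$ nor $B$ equals $A'$ or $B'$.

There are $1024(n-1)$ coordinates outside cell $j$. At each of them, the event that $X$ is nonzero and $X'$ is zero has probability at least $1/4$, and these events are independent. By Hoeffding's inequality, fewer than one eighth of them occur with probability at most $e^{-32(n-1)}$.

There are at most $n^22^{24n}$ such pairs of patterns, and $n^22^{24n}<e^{32(n-1)}$ for $n\ge3$. Some code therefore satisfies $\langle X,X-X'\rangle\ge(n-1)/8$ for all of them. Fix this code and put $\rho=\sqrt n/40$. Since $\|X\|\le\sqrt{n-1}$,
$$\big\langle X/\|X\|,\,X-X'\big\rangle\ge\sqrt{n-1}/8\ge4\rho. \tag{21}$$

Let $C_i$ be the set of vectors lying entrywise below a convex combination of patterns $X(j',A',B')$ with $i\in A'\cap B'$. This set is closed and convex. The distance $d_i$ to it is convex, $1$-Lipschitz, and nondecreasing in every coordinate. If $i\notin A\cup B$, then (21) and $X\ge0$ give $d_i(X)\ge4\rho$.

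Consider the Moreau envelope
$$\tilde h_i(x)=\min_z\Big\{[d_i(x+z)-\rho]_++\frac{\|z\|^2}{2\rho}\Big\}.$$
It is nonnegative, convex, nondecreasing and $1$-Lipschitz, and its gradient is $(1/\rho)$-Lipschitz. It also satisfies $d_i-3\rho/2\le\tilde h_i\le[d_i-\rho]_+$.

Let $h_i$ be the convolution of $\tilde h_i$ with a smooth symmetric density supported in the ball of radius $\rho$. Convolution preserves nonnegativity, convexity, monotonicity, and both Lipschitz bounds. Jensen's inequality and the Lipschitz property of $d_i$ give
$$d_i-3\rho/2\le h_i\le d_i.$$

Thus $h_i$ attains its minimum value zero at every point of $C_i$, which proves (i). Part (ii) follows from $4\rho-3\rho/2=\sqrt n/16$. Finally, $d_i^*\le h_i^*\le d_i^*+3\rho/2$, and $d_i^*$ is the support function of $C_i$ restricted to the unit ball. That function is bounded on $\mathcal Z$ and infinite elsewhere, which proves (iii). ∎

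## Appendix B: Derivation of (18)

Besides (18), this appendix proves that
$$\mathbb EV_{\varphi'}(\lambda)\le6\,\mathbb EV_\varphi(\lambda)+372\sqrt K\epsilon G^2\qquad\text{if }\sigma^2\le2T\epsilon^2G^2. \tag{22}$$

Put $u_0=\sqrt K\epsilon G^2$. If $u_0\ge GR$, both bounds follow from $V_{\varphi'}(\lambda)\le2GR$. Otherwise, for $u\in[u_0,GR]$, define
$$L=\log(u/u_0),\qquad \sqrt\gamma=\frac{2G(\sqrt K+2\sqrt L)}{u},\qquad \tilde\lambda=\lambda+Z/\sqrt\gamma.$$
Gaussian concentration gives
$$\mathbb P(2G\|\tilde\lambda-\lambda\|>u)=\mathbb P(\|Z\|>\sqrt K+2\sqrt L)\le e^{-2L}.$$

Let $q=\mathbb P(V_\varphi(\tilde\lambda)>2u)$, $q'=\mathbb P(V_{\varphi'}(\tilde\lambda)>2u)$, and $I_u=I(\varphi;\tilde\lambda)$. Apply the Donsker–Varadhan inequality to minus the indicator of this event. It gives
$$-q\le I_u+\log\big(1-(1-e^{-1})q'\big)\le I_u-q'/2.$$
Hence $q'\le2q+2I_u$. Since $V_\varphi$ is $2G$-Lipschitz,
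$$\mathbb P(V_{\varphi'}(\lambda)>3u)\le2\,\mathbb P(V_\varphi(\lambda)>u)+3e^{-2L}+2I_u.$$
The left side is at most one for $u<u_0$ and vanishes for $u>GR$. Also $\int_{u_0}^\infty e^{-2L}du=u_0$. Integrating over $u$ yields
$$\mathbb EV_{\varphi'}(\lambda)\le6\,\mathbb EV_\varphi(\lambda)+12u_0+3\int_{u_0}^{GR}2I_u\,du. \tag{23}$$

It remains to integrate the two terms of (14), using $\gamma\le8G^2(K+4L)/u^2$. For the first,
$$\int_{u_0}^{GR}\gamma\epsilon^2G^2\,du\le8u_0\int_0^\infty(1+4L)e^{-L}\,dL=40u_0. \tag{24}$$
If $\sigma^2\le2T\epsilon^2G^2$, then (14) gives $2I_u\le3\gamma\epsilon^2G^2$. Inequalities (23) and (24) then prove (22).

In general, $\sigma\le R$ and $u\le GR$ imply
$$\frac KT\log\Big(1+\frac{\gamma\sigma^2}{K}\Big)\le\frac KT\log\frac{9G^2R^2}{u^2}+\frac{4L}{T}.$$
Since $L\le GR/u_0$, the integral of the right side over $[u_0,GR]$ is at most
$$\frac{(2+\log9)KGR}{T}+\frac{4G^2R^2}{Tu_0}\le\frac{5KGR}{T}+8\beta_T.$$
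Substituting this bound and (24) into (23) proves (18). ∎
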